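# The Price of Time-Invariant Kernels in the Input-to-State Stabilization of 1-D Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what is lost when a parabolic equation with a time-varying reaction coefficient is controlled through time-invariant backstepping kernels. The plant is a 1-D heat equation with a known, locally bounded coefficient $\lambda(t)$, a Dirichlet actuator, and a sensor at the opposite, Robin, end. Bounded disturbances act in the domain, at both ends, and on the measurement. For each $p\in[1,\infty]$, we give an explicit condition on $\lambda$ that is necessary and sufficient for some output feedback to achieve input-to-state stability in the spatial $L^p$-norm. For $p=\infty$ it is a local one-sided Muckenhoupt condition. Whenever it holds, time-invariant kernels suffice. Moreover, if any design has gain at most $\gamma\ge3$, then kernels chosen independently of $\lambda$ give observer gain at most $\gamma^{2.260\ldots}$ and closed-loop gain at most $\gamma^{3.182\ldots}$, up to constants and powers of $\log\gamma$. The first exponent, $1+\pi/(2\sqrt2\log(1+\sqrt2))$, is sharp. For suitable unbounded coefficients, every linear time-invariant design loses a power of $\gamma$.

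*Key words:* Backstepping, time-invariant kernel, input-to-state stability, observer, output feedback, Muckenhoupt weight.

## 1 Introduction

Backstepping stabilizes a parabolic equation by mapping it to a stable one through a Volterra transformation, and the same device yields observers [3,4,5]. If the reaction coefficient depends on time, the usual target system makes the kernel depend on time too [6]. Chen, Zheng and Zhu [2] kept the kernel fixed and let the target system vary instead. They proved exponential stability in every $L^p$ under state feedback, for bounded coefficients $c_1(x)+c_2(t)$ and without disturbances.

For disturbed equations, the natural requirement is input-to-state stability (ISS); see [7,8]. Bi, Zheng and Zhu [1] built an observer-based output feedback from time-invariant kernels. They proved ISS in $L^\infty$ when the coefficient $\lambda(t)$ is continuous and bounded above, and left ISS in $L^p$, $2\le p<\infty$, open. The later work [9] obtains ISS in $L^2$ for coupled ODE-PDE systems under state feedback, with bounded analytic coefficients and a time-varying kernel.

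However, these results give only sufficient conditions, and they do not say what is given up by freezing the kernel. A nonlinear, time-varying controller that knows all of $\lambda$ in advance might stabilize more plants, or amplify disturbances far less. To our knowledge, this comparison has not been made.

In this paper, we make it for the plant of [1], with an arbitrary locally bounded $\lambda$. There are three contributions.

1. We determine exactly which coefficients admit an ISS output feedback, or an ISS observer, in each $L^p$. The scheme of [1] handles all of them. The class shrinks strictly as $p$ grows. The $L^p$ problem of [1] is solved along the way.
2. For each such coefficient, we bound the gain of the tuned scheme by a fixed power of any achievable gain $\gamma\ge3$.
3. Using unbounded coefficients, we show that our exponent for the observer is exact, and that every linear time-invariant design loses some power.

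Several tools are classical. Testing an observer on trajectories with zero output underlies output-to-state stability [10]. Biorthogonal families of exponentials entered heat control in [11]. The weight condition that appears for $p=\infty$ is a local form of Sawyer's class $A_1^+$ [12].

Section 2 states the problem. Section 3 estimates the backstepping scheme. Section 4 proves the first two main results, and Section 5 the third. Section 6 gives examples, and Section 7 concludes.

*Notation:* $\|\cdot\|_p$ is the norm of $L^p(0,1)$, $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product, and $v[t]:=v(\cdot,t)$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. We write $(\mathcal V_kv)(x):=\int_0^xk(x,z)v(z)\,dz$. Constants denoted by $C$, or implied by $O(\cdot)$, depend only on the Robin coefficient $q$ and may change from line to line.

## 2 Problem Statement

Fix $q>0$ and $p\in[1,\infty]$, and let $\lambda\in L^\infty_{\rm loc}([0,\infty))$. Consider
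$$
\begin{aligned}
&u_t=u_{xx}+\lambda(t)u+f,\qquad u[0]=u_0\in L^p(0,1),\\
&u_x(0,t)=qu(0,t)+d_0(t),\qquad u(1,t)=U(t)+d_1(t),\\
&y(t)=u(0,t)+d_m(t).
\end{aligned}\tag{1}
$$
The disturbance $d=(f,d_0,d_1,d_m)$ and the input $U$ are measurable and locally bounded. Let $|d|_T$ be the largest of the four supremum norms of $d$ up to time $T$.

An *output feedback* is any causal map $y\mapsto U$. An *observer* is any causal map $(U,y)\mapsto\hat u$, with error $\tilde u:=u-\hat u$. These *designs* may be nonlinear and may use the entire function $\lambda$.

A feedback is *ISS* if the closed loop always has a solution and there are $\zeta\in\mathcal{KL}$, $\alpha\in\mathcal K$ such that all solutions satisfy
$$\|u[T]\|_p\le\zeta(\|u_0\|_p,T)+\alpha(|d|_T),\qquad T>0.$$
As in [1], the initial time is $0$. The *gain* of the feedback is the supremum of $\|u[T]\|_p$ over $T>0$, $u_0=0$ and $|d|_T\le1$. For an observer, replace $u$ by $\tilde u$ and allow every $U$.

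Put
$$E_c(t,s):=\exp\int_s^t(\lambda-c),\qquad E:=E_0,\qquad J_c(t):=\int_0^tE_c(t,s)\,ds.$$
The decisive quantities are
$$
[\lambda]_p:=\sup_{t>0}\Big\|\,\xi\mapsto\frac1{\xi^2}\int_0^{\min(\xi^2,t)}E(t,t-\tau)\,d\tau\Big\|_p,\qquad
\Lambda_p(c):=[\lambda-c]_p+\sup_{t>0}J_c(t).\tag{2}
$$
With $W(t):=\exp(-\int_0^t\lambda)$, the condition $[\lambda]_\infty<\infty$ says that the averages of $W$ over $[t-h,t]$, $h\le\min(1,t)$, are at most a fixed multiple of $W(t)$. This is the $A_1^+$ condition on scales at most one.

Solutions are understood through Green's formula. For $b>0$, the solution of $v_t=v_{xx}+(\lambda-c)v+g$, $v_x(0,t)=bv(0,t)+g_0$, $v(1,t)=g_1$ is
$$
v[T]=E_c(T,0)S_b(T)v[0]+\int_0^TE_c(T,s)\big(S_b(T-s)g[s]-G_b(\cdot,0,T-s)g_0(s)+H_b(\cdot,T-s)g_1(s)\big)ds.\tag{3}
$$
Here $S_b$ is the heat semigroup, a contraction on every $L^p$, with kernel $G_b$, and $H_b\ge0$ is the Poisson kernel of the end $x=1$. Let
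$$\kappa(\tau):=1+\tau^{-1/2},\qquad \Pi(\xi,\tau):=\xi(4\pi\tau^3)^{-1/2}e^{-\xi^2/4\tau}.$$
Comparison with the half-line Neumann kernel and with $\Pi(1-x,\tau)\pm\Pi(1+x,\tau)$ gives
$$0\le G_b(x,z,\tau)\le\kappa(\tau),\qquad|H_b(x,\tau)-\Pi(1-x,\tau)|\le\Pi(1+x,\tau)\le C.\tag{4}$$
When $\lambda=0$ and $U=0$, the supersolutions $e^{-t}\cos x/\cos1$ and $\frac52-x-\frac{x^2}2$ give
$$\|u[T]\|_\infty\le2e^{-T}\|u_0\|_\infty+3|d|_T.\tag{5}$$

## 3 Backstepping Design and Estimates of the Closed-loop System

### 3.1 Kernel Functions and Target Systems

We recall the scheme of [1], whose parameters are $c_0>0$ and $b>0$. For $0\le z\le x\le1$, put
$$R_1:=\sqrt{c_0(x^2-z^2)},\qquad R_2:=\sqrt{c_0((1-z)^2-(1-x)^2)}.$$
With $\mathcal J_i$ and $\mathcal I_i$ the Bessel and modified Bessel functions, the kernels are
$$
k=-c_0x\frac{\mathcal I_1(R_1)}{R_1}+qc_0\int_0^{x-z}e^{-q\tau/2}\,\mathcal I_0\big(\sqrt{c_0(x+z)(x-z-\tau)}\big)\frac{\sinh(\frac\tau2\sqrt{c_0+q^2})}{\sqrt{c_0+q^2}}\,d\tau,
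$$
$$m=c_0(1-x)\frac{\mathcal J_1(R_2)}{R_2},\qquad n=c_0(1-x)\frac{\mathcal I_1(R_2)}{R_2}.$$
Let $l$ be $-k$ with $c_0$ replaced by $-c_0$. By [1, Lemmas 3.2 and 4.3],
$$(I-\mathcal V_k)^{-1}=I+\mathcal V_l,\qquad(I-\mathcal V_m)^{-1}=I+\mathcal V_n.$$

With the residual $r:=y-\hat u(0,\cdot)=\tilde u(0,\cdot)+d_m$, the observer and the control are
$$
\hat u_t=\hat u_{xx}+\lambda\hat u+P(x)r,\qquad\hat u_x(0,t)=q\hat u(0,t)-P_0r,\qquad\hat u(1,t)=U,\tag{6}
$$
$$U(t)=\int_0^1k(1,z)\hat u(z,t)\,dz,\tag{7}$$
where
$$P_0:=b-q+c_0/2,\qquad P(x):=bn(x,0)-n_z(x,0).$$
Gains of this scheme are computed with $\hat u_0=0$.

The function $P$ is the one used in [1]. Indeed, evaluate $n(x,z)=m(x,z)+\int_z^xm(x,\xi)n(\xi,z)\,d\xi$ and its $z$-derivative at $z=0$. This gives the defining equation $(I-\mathcal V_m)P=(q+P_0)m(\cdot,0)-m_z(\cdot,0)$ of [1].

The variables $\tilde w:=(I-\mathcal V_m)\tilde u$ and $\hat w:=(I-\mathcal V_k)\hat u$ solve the target systems [1, (28), (35)]
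$$\tilde w_t=\tilde w_{xx}+(\lambda-c_0)\tilde w+\tilde\psi,\qquad\tilde w_x(0,t)=b\tilde w(0,t)+d_0+P_0d_m,\qquad\tilde w(1,t)=d_1,\tag{8}$$
$$\hat w_t=\hat w_{xx}+(\lambda-c_0)\hat w+K_Pr,\qquad\hat w_x(0,t)=q\hat w(0,t)-P_0r,\qquad\hat w(1,t)=0,\tag{9}$$
with
$$\tilde\psi=(I-\mathcal V_m)f+m(\cdot,0)d_0+\big(m_z(\cdot,0)-qm(\cdot,0)\big)d_m,\qquad K_P=(I-\mathcal V_k)P-P_0k(\cdot,0).$$
System (8) holds for every $U$, and (9) holds under (7). Their derivation uses no upper bound on $\lambda$ and extends to our data by density. Formula (3), applied to (8) and then to (9), shows that the loop is well posed.

Below, $Q$ denotes any constant of the form $C(1+c_0+b)^C$.

**Lemma 3.1.** *We have*
$$|l|,|m|,|m_z|\le Q,\qquad|k|\le Qe^{R_1},\qquad|n|,|n_z|\le Qe^{R_2},\qquad|K_P|\le Qe^{\sqrt{3c_0}}.$$

*Proof.* For $i=0,1,2$ and $R\geq0$, we have $|\mathcal J_i(R)|\le R^i$ and $\mathcal I_i(R)\le R^ie^R$. This bounds $m$, $n$ and their $z$-derivatives.

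In the integral for $k$, the product of $e^{-q\tau/2}$ and the last factor is at most $e^{\sqrt{c_0}\tau/2}$. Moreover, $\sqrt{(x+z)(x-z-\tau)}+\tau/2$ is nonincreasing in $\tau$. This bounds $k$. In the integral for $l$, the same product has modulus at most $1$, and $\mathcal I_0$ becomes $\mathcal J_0$.

Finally, concavity gives $\sqrt{1-z^2}+\sqrt{1-(1-z)^2}\le\sqrt3$. Hence $|k(x,z)P(z)|\le Qe^{\sqrt{3c_0}}$. ∎

### 3.2 ISS Assessment in the $L^p$-norm

**Proposition 3.2.** *Let $\varepsilon\in(0,1]$ and $c:=c_0-\varepsilon$, and assume $\Lambda_p(c)<\infty$. For every $U$, the observer (6) satisfies*
$$\|\tilde u[T]\|_p\le Qe^{\sqrt{c_0}}\big(E_c(T,0)\|\tilde u_0\|_p+\Lambda_p(c)|d|_T\big).\tag{10}$$
*Under the control (7),*
$$\|u[T]\|_p\le\varepsilon^{-1}Qe^{\sqrt{3c_0}}\big(E_c(T,0)(\|u_0\|_p+\|\hat u_0\|_p)+\Lambda_p(c)|d|_T\big).\tag{11}$$
*In these estimates, $f$ may be measured in $L^\infty(0,T;L^p)$. If $d_1=0$, then $\Lambda_p$ may be replaced by $\Lambda_1$ throughout.*

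The proof is in Section 3.3. A first consequence answers the question of [1].

**Corollary 3.3.** *If $0<\sigma<c_0-\sup\lambda$, then (6)–(7) is ISS in every $L^p$, $1\le p\le\infty$, with decay rate $\sigma$.*

*Proof.* For small $\varepsilon$ we have $\lambda-c\le-\sigma$. Thus $E_c(T,0)\le e^{-\sigma T}$ and $\Lambda_p(c)\le1+1/\sigma$. ∎

### 3.3 Proof of Proposition 3.2

**Step 1: estimate two integrals.** Fix $T$. Let $\mathcal E(\tau):=E_c(T,T-\tau)$ for $\tau\le T$ and $\mathcal E(\tau):=0$ otherwise. Put $a(\xi):=\xi^{-2}\int_0^{\xi^2}\mathcal E$ for $\xi>0$. By Fubini's theorem,
$$\int_0^1a(\xi)\,d\xi=\int_0^1\mathcal E(\tau)(\tau^{-1/2}-1)\,d\tau.\tag{12}$$
Therefore
$$\int_0^\infty\mathcal E\kappa\,d\tau\le2\Lambda_1(c)\le2\Lambda_p(c).\tag{13}$$
Next,
$$\Pi(\xi,\tau)\le C\min(\xi^{-2},\xi\tau^{-3/2})=3C\xi^{-2}\int_1^\infty\mathbf 1_{\{\tau\le\theta^2\xi^2\}}\,\theta^{-4}\,d\theta,$$
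so
$$\int_0^\infty\mathcal E(\tau)\Pi(\xi,\tau)\,d\tau\le C\int_1^\infty a(\theta\xi)\theta^{-2}\,d\theta.$$
Since $a\le J_c(T)$ on $[1,\infty)$, we have $\|a(\theta\,\cdot)\|_p\le\Lambda_p(c)$ for $\theta\ge1$. Minkowski's inequality and (4) yield
$$\Big\|\int_0^\infty\mathcal E(\tau)H_b(\cdot,\tau)\,d\tau\Big\|_p\le C\Lambda_p(c).\tag{14}$$

**Step 2: estimate the error.** By Lemma 3.1, $\|\tilde w[0]\|_p\le Q\|\tilde u_0\|_p$ and $\|\tilde\psi[t]\|_p\le Q|d|_T$. Apply (3) to (8), and use $E_{c_0}\le E_c$, (13) and (14). Only the term containing $d_1$ needs (14). Since $\|I+\mathcal V_n\|\le Qe^{\sqrt{c_0}}$, we obtain (10).

**Step 3: estimate the residual.** We have $\tilde u(0,t)=\tilde w(0,t)$ and $H_b(0,\cdot)\le C$. So (3) and (4) give, for $t\le T$,
$$|r(t)|\le|d|_T+Q\Big(E_{c_0}(t,0)\kappa(t)\|\tilde u_0\|_p+|d|_T\int_0^tE_{c_0}(t,s)\kappa(t-s)\,ds\Big).\tag{15}$$

**Step 4: conclude.** Applying (3) to (9) gives
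$$\|\hat w[T]\|_p\le Qe^{\sqrt{3c_0}}\Big(E_{c_0}(T,0)\|\hat u_0\|_p+\int_0^TE_{c_0}(T,t)\kappa(T-t)|r(t)|\,dt\Big).$$
Insert (15), and use $E_{c_0}(T,t)E_{c_0}(t,s)=E_{c_0}(T,s)$ together with
$$(\kappa*\kappa)(\tau)=\tau+4\sqrt\tau+\pi\le C\varepsilon^{-1}e^{\varepsilon\tau}.$$
By (13), $\|\hat w[T]\|_p$ obeys the bound in (11). Finally, $u=\tilde u+(I+\mathcal V_l)\hat w$ and $|l|\le Q$. ∎

## 4 Characterization of Stabilizability and Comparison of Gains

### 4.1 Solutions with a Small Output

Let $\phi_j$ be the orthonormal eigenfunctions of $-\partial_{xx}$ with $\phi'(0)=q\phi(0)$ and $\phi(1)=0$. They are multiples of $\sin\omega_j(1-x)$, where $\omega_j\in((j-\frac12)\pi,j\pi)$ solves $\omega\cos\omega+q\sin\omega=0$. Hence
$$|\phi_j|\le\sqrt2,\qquad|\phi_j(0)|\ge C^{-1},\qquad|\phi_j'(1)|\le\sqrt2\,\omega_j.$$

For $N\ge1$, put $\beta=\beta_N:=(N+\frac14)^2\pi^2$ and $\nu_j:=\beta-\omega_j^2$. Then $\nu_j\ge3$ for $j\le N$, and $\nu_j\le-3$ for $j>N$. Define
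$$\Theta:=\frac{2\sqrt2}\pi\log(1+\sqrt2)=0.7935\ldots$$

**Lemma 4.1.** *There are functions $\psi_1,\dots,\psi_N$ such that, for $i,j\le N$,*
$$\int_0^\infty\psi_i(\tau)e^{-\nu_j\tau}d\tau=\delta_{ij},\qquad\int_0^\infty|\psi_i|\,d\tau\le\beta^Ce^{\Theta\sqrt\beta}.\tag{16}$$
*There is also a smooth solution $V$ of $V_t=V_{xx}+\beta V$, $V_x(0,t)=qV(0,t)$, $V(1,t)=0$, defined for $t\le0$, such that*
$$|V|\le1,\qquad\|V[0]\|_1\ge\rho:=\beta^{-C_1},\qquad|V(0,t)|\le\eta:=\beta^{C_1}e^{-\Theta\sqrt\beta}.\tag{17}$$
*Here $C_1>0$ depends only on $q$.*

*Proof.* Let $(\psi_i)$ be the dual basis of $(e^{-\nu_j\tau})_{j\le N}$ in their span in $L^2(0,\infty)$. The classical distance formula for exponentials [13, Section 4.2] states that
$$M_i:=\|\psi_i\|_{L^2(0,\infty)}=\sqrt{2\nu_i}\prod_{j\le N,\,j\ne i}\frac{\nu_i+\nu_j}{|\nu_i-\nu_j|}.$$
The logarithm of the product is $\sum_{j\ne i}F(\omega_j)$, where
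$$F(\omega):=\log\frac{2\beta-\omega_i^2-\omega^2}{|\omega_i^2-\omega^2|},\qquad0<\omega<\sqrt\beta.$$
The function $F$ is monotone on each side of $\omega_i$, and $0\le F\le\log(2\beta)+\log^+(1/|\omega-\omega_i|)$. Each interval $((j-1)\pi,j\pi)$ contains one $\omega_j$, and these points are at least $\pi/2$ apart. Comparing the sum with an integral gives, uniformly in $i$,
$$\log M_i=\sqrt\beta\,\vartheta(\omega_i/\sqrt\beta)+O(\log\beta),\qquad\vartheta(s):=\frac1\pi\int_0^1\log\frac{2-s^2-t^2}{|s^2-t^2|}\,dt.$$
We compute
$$\int_0^1\log(2-t^2)\,dt=\pi\Theta-2,$$
$$\int_0^1\log|s^2-t^2|\,dt=(1+s)\log(1+s)+(1-s)\log(1-s)-2\ge-2.$$
Thus $\vartheta\le\Theta$, and $\vartheta(s)=\Theta+O(s^2)$ near $0$. Consequently $M:=\max_iM_i$ satisfies
$$\log M=\Theta\sqrt\beta+O(\log\beta).$$

Write $\psi_i=\sum_jg_{ij}e^{-\nu_j\tau}$. Then $g_{ij}=\int_0^\infty\psi_i\psi_j$, so $|g_{ij}|\le M^2$ and $|\psi_i(\tau)|\le NM^2e^{-\tau}$. Using the Cauchy–Schwarz inequality on $[0,\log(NM)]$ and this bound afterwards gives $\int|\psi_i|\le M(1+\sqrt{\log(NM)})$. This proves (16).

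Now choose $i$ with $M_i=M$, and $C_2\ge1$ with $|\phi_j|\le C_2|\phi_j(0)|$ for all $j$. Set
$$V(x,t):=\frac1{C_2NM^2}\sum_{j\le N}\frac{g_{ij}}{1+\nu_j}\,e^{\nu_jt}\,\frac{\phi_j(x)}{\phi_j(0)}.$$
Then $|V|\le1$. Since $g_{ii}=M^2$, pairing with $\phi_i$ gives $\|V[0]\|_1\ge(2C_2N(1+\beta))^{-1}$. Finally,
$$|V(0,-\tau)|=\frac1{C_2NM^2}\Big|\int_0^\infty e^{-s}\psi_i(\tau+s)\,ds\Big|\le\frac1M.\qquad∎$$

### 4.2 Necessary and Sufficient Condition and Gain Bounds

The next proposition is a converse of Proposition 3.2 that applies to every design.

**Proposition 4.2.** *There is $N_0$, depending only on $q$, with the following property. Suppose that some ISS observer or ISS output feedback has gain at most $\gamma$. If $N\ge N_0$ and $\gamma\eta<\rho$, then*
$$\Lambda_p(\beta_N)\le\beta_N^C\,\gamma.$$

The proof is in Section 4.3. The two propositions give the first main result.

**Theorem 4.3.** *For $p\in[1,\infty]$ and $\lambda\in L^\infty_{\rm loc}$, the following statements are equivalent.*

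- *(a) System (1) admits an ISS output feedback in $L^p$.*
- *(b) System (1) admits an ISS observer in $L^p$.*
- *(c) $[\lambda]_p<\infty$.*
- *(d) For every sufficiently large $c_0$ and every $b>0$, there is a constant $C_*$, which may depend on $\lambda$, such that (6)–(7) satisfies*
$$\|u[T]\|_p+\|\tilde u[T]\|_p\le C_*\big(e^{-T}(\|u_0\|_p+\|\hat u_0\|_p)+|d|_T\big),\qquad T>0.$$

*Proof.* Statement (d) implies (a). It also implies (b), because the error does not depend on $U$.

An ISS design has gain at most $\alpha(1)$, and $\eta/\rho\to0$ as $N\to\infty$. So under (a) or (b), Proposition 4.2 gives $[\lambda]_p\le e^\beta[\lambda-\beta]_p<\infty$ for a large $\beta=\beta_N$.

Assume (c), and put $K:=[\lambda]_p$. By (12),
$$\int_0^{\min(1/4,t)}E(t,t-\tau)\,d\tau\le K.\tag{18}$$
For each $t>\frac14$, there is therefore $t'\in[t-\frac14,t-\frac18]$ with $E(t,t')\le8K$. Choose $c\ge0$ with $e^{c/8}\ge16K$. Then $J_c(t)\le K+\frac12J_c(t')$, and induction gives $J_c\le2K$. Thus $\Lambda_p(c)<\infty$. Moreover,
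$$E_c(t,0)\int_0^1E_c(s,0)^{-1}ds\le J_c(t),\qquad t\ge1,\tag{19}$$
so $E_c(\cdot,0)$ is bounded. For $c_0\ge c+2$, Proposition 3.2 with $\varepsilon=1$ now gives (d). ∎

The second main result makes this equivalence quantitative.

**Theorem 4.4.** *For every $\gamma\ge3$ there is a number $c_0$, depending only on $\gamma$ and $q$, with the following property. Let $p$ and $\lambda$ be such that some ISS observer or ISS output feedback has gain at most $\gamma$. Then the scheme (6)–(7), with this $c_0$ and $b=q$, is ISS. Its observer gain and closed-loop gain satisfy*
$$\Gamma_{\rm obs}\le C\gamma^{1+1/\Theta}(\log\gamma)^C,\qquad\Gamma_{\rm cl}\le C\gamma^{1+\sqrt3/\Theta}(\log\gamma)^C.$$
*Moreover, $c_0=(\Theta^{-2}+o(1))\log^2\gamma$ as $\gamma\to\infty$.*

*Proof.* Take the least $N\ge N_0$ with $\gamma\eta<\rho$. By (17),
$$\Theta\sqrt{\beta_N}=\log\gamma+O(1+\log\log\gamma).$$
Set $c_0:=\beta_N+2$ and $\varepsilon:=1$. Proposition 4.2 gives $\Lambda_p(c_0-1)\le\Lambda_p(\beta_N)\le C\gamma(\log\gamma)^C$. By (19), $E_{c_0-1}(T,0)$ decays exponentially. Now apply (10) and (11). ∎

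The scheme reads only the current value $\lambda(t)$, whereas its competitor may know the whole function.

### 4.3 Proof of Proposition 4.2

**Step 1: eliminate the design.** With zero data, ISS forces the design to answer the zero record with $U=0$, or with $\hat u=0$. Let $v$ solve (1) with $U=0$ and $v[0]=0$, and choose $d_m=-v(0,\cdot)$. Then $y=0$. Hence $v$ is a closed-loop solution in the feedback case, and is the estimation error in the observer case. Rescaling $v$, we obtain
$$\|v[T]\|_p\le\gamma\max\big\{\|f\|_{L^\infty},\|d_0\|_{L^\infty},\|d_1\|_{L^\infty},\|v(0,\cdot)\|_{L^\infty}\big\},\tag{20}$$
with all norms on the right taken up to time $T$.

**Step 2: bound $J_\beta$.** We have $J_\beta(0)=0$ and $J_\beta'=(\lambda-\beta)J_\beta+1$. Therefore
$$v(x,t):=J_\beta(t)V(x,t-T),\qquad0\le t\le T,$$
solves (1) with $U=d_0=d_1=0$, $v[0]=0$ and $f=V(x,t-T)$. By (17) and (20),
$$\rho J_\beta(T)\le\gamma\max\Big\{1,\ \eta\max_{[0,T]}J_\beta\Big\}.$$
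Apply this at a point where $J_\beta$ attains its maximum over a given interval $[0,T']$. Since $\gamma\eta<\rho$, the first entry on the right must be the larger one. Thus
$$\sup_tJ_\beta(t)\le\gamma/\rho<1/\eta\le e^{\Theta\sqrt\beta}.\tag{21}$$

**Step 3: hide a Dirichlet disturbance.** Fix $T$. Let $v$ be the response to $d_1=1$ on $(T-1/\beta,T)\cap(0,T)$, with all other data zero. The function $\Pi(1,\cdot)$ increases on $(0,\frac16)$. So (3), (4) and (21) give, for $t\le T$,
$$0\le v(0,t)\le2e\,\Pi(1,1/\beta)J_\beta(t)\le C\beta^{3/2}e^{-\beta/4+\Theta\sqrt\beta}.$$
Choose $N_0$ so that this is at most $1$ for $N\ge N_0$. Then (20) yields $\|v[T]\|_p\le\gamma$.

**Step 4: bound $[\lambda-\beta]_p$.** Define $\mathcal E$ and $a$ as in Section 3.3, with $c=\beta$. For $\xi\le\frac12$ and $\tau\le\xi^2$,
$$\frac{\Pi(2-\xi,\tau)}{\Pi(\xi,\tau)}\le\frac2\xi e^{-1/(2\xi^2)}\le4e^{-2}<1.$$
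By (4), $H_q(1-\xi,\tau)\ge C^{-1}\xi^{-2}$ for $\xi^2/4\le\tau\le\xi^2$. Hence, for $\xi\le\xi_0:=\beta^{-1/2}$,
$$a(\xi)-\tfrac14a(\xi/2)=\xi^{-2}\int_{\xi^2/4}^{\xi^2}\mathcal E\,d\tau\le Cv(1-\xi,T).$$
The function $a$ is bounded, and $\|a(\cdot/2)\|_{L^p(0,\xi_0)}\le2\|a\|_{L^p(0,\xi_0)}$. It follows that $\|a\|_{L^p(0,\xi_0)}\le C\gamma$. For $\xi\ge\xi_0$, we have $a(\xi)\le\beta J_\beta(T)\le\beta\gamma/\rho$. Together with (21), this proves the proposition. ∎

## 5 Sharpness of the Gain Bounds

### 5.1 Lower Bounds for Time-Invariant Designs

Dividing all signals by $E(t,0)$ removes $\lambda$ from (1). We are interested in linear designs that then become time-invariant.

Precisely, call a design *linear time-invariant* if its response to $(f,d_m)$, with all other data zero, has the form
$$\int_0^TE(T,s)\,\mathcal R(T-s)\big(f[s],d_m(s)\big)\,ds.\tag{22}$$
The response is $u[T]$ for a feedback, and $\tilde u[T]$ for an observer. The $\mathcal R(\tau):L^\infty\times\mathbb R\to L^p$ are linear operators whose norms are locally integrable in $\tau$. They may be chosen with full knowledge of $\lambda$. By (3), the scheme (6)–(7) has this form.

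The third main result is the following.

**Theorem 5.1.** *Let $p\in[1,\infty]$.*

*(a) There are unbounded, piecewise constant coefficients $\lambda_N$ and numbers $\gamma_N\to\infty$ such that, for $\lambda=\lambda_N$, some ISS observer has gain at most $\gamma_N$, whereas*

- *the observer (6) has gain at least $\gamma_N^{1+1/\Theta-o(1)}$, uniformly in $c_0,b>0$;*
- *every linear time-invariant ISS observer has gain at least $\gamma_N^{5/4-o(1)}$.*

*(b) There are other such sequences for which some ISS output feedback has gain at most $\gamma_N$, whereas every linear time-invariant ISS output feedback has gain at least $\gamma_N^{1+\Theta^2/12-o(1)}$.*

In particular, the exponent $1+1/\Theta$ in Theorem 4.4 cannot be lowered, however the two parameters of (6) are tuned.

### 5.2 Proof of Theorem 5.1

Let $\beta=\beta_N$ and $B:=\varkappa\sqrt\beta$, where $\varkappa=\Theta$ in (a) and $\varkappa=\sqrt3$ in (b). Define $\lambda_N$ by concatenating the following four intervals for $j=1,2,\dots$:

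1. a *rest* of length $R+j$, on which $\lambda=0$;
2. a *plateau* of length $j$, on which $\lambda=\beta$;
3. another rest of length $R+j$;
4. a *spike* of length $1/j$, on which $\lambda=jB$.

The number $R$ is chosen in Step 2. Plateaus will force a time-invariant design to have a large overshoot, and spikes will multiply that overshoot by $e^B$.

**Step 1: construct an observer for one plateau.** Let $v$ solve (1) with $\lambda=\beta$ and $U=0$, and let $y$ be its output. Put $D:=\max(\|v[0]\|_\infty,|d|_t)$. The coefficients $v_j:=\langle v,\phi_j\rangle$ satisfy
$$v_j'=\nu_jv_j+F_j,\qquad F_j=\langle f,\phi_j\rangle-\phi_j(0)d_0-\phi_j'(1)d_1,\qquad|F_j|\le C\omega_jD.$$
Since $|\nu_j|\ge3$, variation of constants gives $|v_j|\le C\omega_jD$ for $j>N$. For $j\le N$ and all $\tau\ge0$, it gives
$$\big|\mathbf 1_{\{\tau\le t\}}v_j(t-\tau)-e^{-\nu_j\tau}v_j(t)\big|\le C\omega_jD.\tag{23}$$

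We claim that
$$\Big\|v[t]-\sum_{j\le N}v_j(t)\phi_j\Big\|_\infty\le\beta^CD.\tag{24}$$
Split $v[t]$ into the response to the data of the last $1/\beta$ time units, and the rest. The first part includes the initial datum if $t\le1/\beta$. It is at most $CD$ by (3) and (5), so its projection on the first $N$ modes is at most $CND$. In the second part, the modes $j>N$ contribute at most $CD\sum_j\omega_je^{-\omega_j^2/\beta}\le C\beta D$. This proves (24).

By (23) and (24), uniformly in $\tau\ge0$,
$$\Big|\mathbf 1_{\{\tau\le t\}}y(t-\tau)-\sum_{j\le N}\phi_j(0)v_j(t)e^{-\nu_j\tau}\Big|\le\beta^CD.$$
Therefore, by (16), the estimate
$$\hat v[t]:=\sum_{i\le N}\frac{\phi_i}{\phi_i(0)}\int_0^t\psi_i(\tau)y(t-\tau)\,d\tau$$
satisfies $\|v[t]-\hat v[t]\|_\infty\le\beta^Ce^{\Theta\sqrt\beta}D$.

**Step 2: construct the competitors.** In case (a), run an undisturbed copy of the plant, driven by $U$ and initially zero. On each plateau, apply Step 1 to the difference between the plant and the copy, and add $\hat v$ to the copy to form $\hat u$. At the end of the plateau, reset the copy to $\hat u$. Off the plateaus, $\hat u$ is the copy.

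In case (b), use (6)–(7) on each plateau, with $c_0=\beta+2$, $b=q$, and $\hat u$ started from zero. Use $U=0$ elsewhere.

Consider the $L^\infty$-norm of $\tilde u$ in case (a), and of $u$ in case (b). Let $x_i$ be its value at the start of the $i$-th plateau or spike. On that interval the norm is at most $A\max(x_i,|d|_T)$, with $A=\beta^Ce^B$. On plateaus this follows from Step 1 or (11), and on spikes from (3) and (5).

Take $R:=\log(4A)$. By (4) and (5),
$$x_1\le C\|u_0\|_p+3|d|_T,\qquad x_{i+1}\le\tfrac12x_i+\tfrac72|d|_T.$$
Hence $x_i\le C2^{-i}\|u_0\|_p+7|d|_T$. During the first rest, the $L^p$-norm is at most $\|u_0\|_p+3|d|_T$. Both designs are therefore ISS in $L^p$, with gain at most
$$\gamma_N:=17A=e^{B+O(\log\beta)}.\tag{25}$$

**Step 3: derive an identity for the observer (6).** For $s\in\mathbb R$, put
$$\chi_s(x):=\frac{\sinh(\sqrt s(1-x))}{\sqrt s},\qquad\Delta_b(s):=b\chi_s(0)-\chi_s'(0)=\cosh\sqrt s+b\frac{\sinh\sqrt s}{\sqrt s}.$$
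The kernel $n$ satisfies $n_{zz}=n_{xx}+c_0n$, $n(x,x)=c_0(1-x)/2$ and $n(1,z)=0$. Two integrations by parts show that
$$\chi_{s+c_0}(z)=\chi_s(z)+\int_z^1n(x,z)\chi_s(x)\,dx,$$
because both sides solve $Y''=(s+c_0)Y$ with $Y(1)=0$ and $Y'(1)=-1$. Applying $b-\partial_z$ at $z=0$ gives
$$\langle P,\chi_s\rangle+P_0\chi_s(0)=\Delta_b(s+c_0)-\Delta_q(s).$$
When $f=d_0=0$, the moment $X_s:=\langle\tilde u,\chi_s\rangle$ therefore obeys
$$X_s'=(s+\lambda)X_s+d_1+\Delta_q(s)d_m-\Delta_b(s+c_0)r.\tag{26}$$

**Step 4: bound the gain of (6) from below.** Let $\Gamma$ be this gain in case (a). We may assume that it is finite.

First we show that $c_0>\beta-\pi^2$. Choose $\omega\in(\pi/2,\pi)$ with $\Delta_b(-\omega^2)=0$, and put $s:=-c_0-\omega^2$. Then $|\chi_s|\le1$. Apply $d_1=1$ on the $j$-th plateau only. If $c_0\le\beta-\pi^2$, then (26) gives $X_s\ge j$ at the end of that plateau. So $\Gamma\ge j$ for all $j$, a contradiction.

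Next let $h[t]$ be the error of (6) for $\lambda\equiv0$ and $d_m\equiv1$, with other data zero. By (3), (10) and (15), $h$ is bounded and continuous with values in $L^1$, $h[0]=0$, and the residual is bounded.

For $\lambda_N$, apply $d_m=1$ only during the last $t$ time units before the $j$-th spike. The error at the end of the spike is $e^B(h[t+1/j]-h[1/j])$. Letting $j\to\infty$, we obtain
$$\Gamma\ge e^B\sup_t\|h[t]\|_1.\tag{27}$$

Now consider (26) for $h$. Multiplying by $e^{-st}$, $s>0$, and integrating gives
$$\int_0^\infty e^{-st}r(t)\,dt=\frac{\Delta_q(s)}{s\Delta_b(s+c_0)}.$$
Taking the Laplace transform at $s$ of the equation for $X_0$, and using $|X_0|\le\|h\|_1$, we get
$$\sup_t\|h[t]\|_1\ge\frac1s\Big(\frac{\Delta_q(s)\Delta_b(c_0)}{\Delta_b(s+c_0)}-1-q\Big).$$
Take $s=c_0^2$. Then
$$\Delta_q(s)\ge\cosh c_0,\qquad\Delta_b(c_0)\ge\Big(1+\frac b{\sqrt{c_0}}\Big)\sinh\sqrt{c_0},\qquad\Delta_b(s+c_0)\le\Big(1+\frac b{\sqrt{c_0}}\Big)e^{1/2}\cosh c_0.$$
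Thus, for every $b>0$,
$$\sup_t\|h[t]\|_1\ge c_0^{-2}\big(e^{-1/2}\sinh\sqrt{c_0}-1-q\big).$$
Since $c_0>\beta-\pi^2$, (27) yields $\log\Gamma\ge(1+\Theta)\sqrt\beta-O(\log\beta)$ for large $N$. In view of (25), this is the first assertion of (a).

**Step 5: treat all linear time-invariant designs.** Let an ISS design satisfy (22) and have gain $\Gamma$ for $\lambda_N$. Take $\beta'=\beta_{N'}<\beta$, and let $V,\rho,\eta$ be given by Lemma 4.1 for $\beta'$. Put $T_0:=1/\eta$.

The function $tV(x,t-T_0)$ solves (1) for the constant coefficient $\beta'$, with $U=0$ and $f=V(x,t-T_0)$. Its output vanishes if $d_m=-tV(0,t-T_0)$, and then $|d|_{T_0}\le1$.

Multiplying this trajectory by $E(t,0)e^{-\beta't}$ gives a trajectory for $\lambda_N$ with zero output. As in Step 1 of Section 4.3, the latter is a response of the design. Hence (22) implies
$$T_0V[0]=\int_0^{T_0}e^{\beta'\tau}\mathcal R(\tau)Y(\tau)\,d\tau,\qquad Y(\tau):=\big(f[T_0-\tau],d_m(T_0-\tau)\big).\tag{28}$$

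Put $\theta:=\beta'/\beta$ and $\tau_0:=\min(B/\beta,T_0)$. We split the integral in three, for large $j$.

- The part over $[\tau_0,T_0]$ is the response, at the end of the $j$-th plateau, to the disturbance $e^{(\beta'-\beta)\tau}Y(\tau)$ applied $\tau$ time units earlier. Its norm is at most $\Gamma e^{-(1-\theta)B}$.
- The part over $[1/j,\tau_0]$ is the response, at the end of the $j$-th spike, to $e^{-B+\beta'\tau}Y(\tau)$ applied $\tau$ time units earlier. Its norm is also at most $\Gamma e^{-(1-\theta)B}$.
- The part over $[0,1/j]$ tends to zero as $j\to\infty$.

So (17) and (28) give $\rho/\eta\le2\Gamma e^{-(1-\theta)B}$, that is,
$$\log\Gamma\ge B+\Theta\sqrt{\beta'}-\varkappa\beta'/\sqrt\beta-O(\log\beta).$$
Choose $N'$ so that $\sqrt{\beta'}=\frac\Theta{2\varkappa}\sqrt\beta+O(1)$. Then
$$\log\Gamma\ge\Big(1+\frac{\Theta^2}{4\varkappa^2}\Big)B-O(\log\beta).$$
By (25), the values $\varkappa=\Theta$ and $\varkappa=\sqrt3$ give the two remaining assertions. ∎

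## 6 Examples

We illustrate Theorem 4.3 by two families that can be decided exactly.

**Example 1.** Let $\lambda(t)=t^\mu\sin t^\nu$ with $\mu,\nu>0$. None of these coefficients is bounded above. For every $p$, an ISS output feedback exists if and only if $\nu\ge\mu+1$.

Indeed, if $\nu\ge\mu+1$, integration by parts shows that $\int_0^t\lambda$ is bounded, so $[\lambda]_\infty<\infty$.

If $\nu<\mu+1$, there are arbitrarily late intervals $[t-\ell,t]$, with $\ell\le\frac14$ comparable to $\min(1,t^{1-\nu})$, on which $\lambda\ge t^\mu/4$. The left side of (18) is then at least $\frac\ell2\exp(t^\mu\ell/8)$. This tends to infinity, so $[\lambda]_1=\infty$.

**Example 2.** Let $\varphi\ge0$ be smooth, nonzero and supported in $(0,1)$, and let $A_j>0$. Put
$$W(t):=1+\sum_{j\ge1}A_j\varphi\big(4^j(t-j)\big),\qquad\lambda:=-W'/W.$$
Then $E(t,s)=W(s)/W(t)$, and
$$[\lambda]_p<\infty\iff\sup_jA_j2^{-j/p}<\infty.$$

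For sufficiency, note that $W\ge1$ and that a unit interval meets at most two bumps. Each bump contributes at most a multiple of $A_j\min(1,4^{-j}\xi^{-2})$ to the average in (2). For necessity, take $t=j+4^{-j}$ and $2^{-j}\le\xi\le2^{1-j}$.

With $A_j=2^{j/p_*}$ and $1\le p_*<\infty$, the plant admits an ISS output feedback exactly for $p\le p_*$. With $A_j=j$, it admits one for every finite $p$, but none for $p=\infty$. In both cases, Proposition 3.2 gives ISS in $L^\infty$ once $d_1$ is removed. The Dirichlet disturbance is thus responsible for the dependence on $p$.

## 7 Conclusion

For the plant (1), time-invariant kernels achieve ISS whenever any output feedback does, namely when $[\lambda]_p<\infty$. Their price lies in the gain. It is at most a fixed power of the best gain, once that gain is large, and some loss of power is unavoidable. For the backstepping observer, the exact exponent is $1+1/\Theta=2.260\ldots$

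Two related exponents are not determined here. For the best linear time-invariant observer, the exponent lies between $5/4$ and $1+1/\Theta$. For the best linear time-invariant output feedback, it lies between $1+\Theta^2/12$ and $1+\sqrt3/\Theta$. Our lower bounds use unbounded coefficients, and we have not examined whether they persist when $\sup\lambda<\infty$.
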